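# A short proof that conditional score-based diffusion models sample the posterior in infinite dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldassari, Siahkoohi, Garnier, Sølna and de Hoop showed that, on a Hilbert space, the reverse SDE driven by the conditional score samples the posterior of a linear inverse problem. Their proof passes to the limit in finite-dimensional time reversals and assumes a uniform-in-time bound on the score. We give a proof that consists of one Gaussian covariance, the tower property and Lévy's characterization of Brownian motion. It uses no densities, approximations or changes of time. It needs no bound on the score, and it covers every prior as well as noiseless observations. We also examine the uniqueness of the solution, which the original proof takes for granted. We prove it for the original class of priors when the prior and diffusion covariances commute, and we show that it can fail otherwise.

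## 1 Introduction

In a Bayesian inverse problem, an unknown $X_0$ is observed through noisy measurements $Y$, and the goal is to sample the law of $X_0$ given $Y=y$. A score-based diffusion model (SDM) does this by adding Gaussian noise to $X_0$ and running the noising process backward [1]. The backward drift, called the score, is learned from data.

When the unknown is a function, the model is posed on a Hilbert space. Lebesgue densities are then unavailable, and the usual time-reversal theorem [2] does not apply. The main theorem of Baldassari et al. [3, Proposition 2] states that the solution of the reverse SDE nevertheless ends at the posterior, provided that the mean square norm of the conditional score is bounded in time.

In this work we prove that theorem by *computing with the noise alone*. The score is a conditional expectation of the accumulated noise, and the noise is Gaussian whatever the prior. The property needed for time reversal then reduces to the equality of two covariances.

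**Related works.** The proof in [3] adapts that of Pidstrigach et al. [4]. It projects onto finitely many modes and applies finite-dimensional time reversal. It then shows that the rescaled projected scores are reverse martingales, proves that they converge uniformly in time, and identifies the limiting noise by Lévy's theorem. The journal version of [4] already dispenses with the uniform bound, but keeps this approximation scheme. It treats uniqueness separately, under further hypotheses. Another route, discussed in [3, Appendix C], verifies the conditions on conditional densities in the general theorems of [5, 6].

The ideas behind our proof are classical. Pardoux [7] reverses a finite-dimensional diffusion by finding the drift of the reversed noise in an enlarged filtration, and we adopt this viewpoint. Lemma 1 is an Ornstein–Uhlenbeck analogue of the Brownian bridge decomposition from the theory of enlargement of filtrations [8]. Conditioning a drift and then applying Lévy's theorem is the innovation argument of filtering theory [9].

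The closest short arguments we know are in $\mathbb R^d$. Montanari [10] applies the innovation theorem to a time-inverted process, and Koike [11, proof of Theorem 2.1] runs the innovation argument for the Föllmer process. To reach the present theorem along those lines, one introduces the auxiliary process, obtains its semimartingale decomposition, and shows that its current value is a sufficient statistic. One then transports the resulting SDE back by a rescaling and a change of time. Here those steps are replaced by Lemma 1 and the independence of Wiener increments.

**Main contributions.**

- We prove the sampling theorem of [3] directly on the Hilbert space, for every prior. The whole proof is Lemma 1 and Theorem 1 (Sections 4 and 5).
- We supply uniqueness for commuting covariances. We also give brief proofs of the two companion results of [3], the uniform bound and the denoising identity (Section 5).
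- We show that the hypotheses of [3, Proposition 2] alone do not imply uniqueness, so that without it the conclusion cannot be extended to all solutions (Section 6).

## 2 Background

Let $H$ be a real separable Hilbert space. Let $C$ be a positive-definite, symmetric, trace class operator, with orthonormal eigenbasis $(v_j)$ and eigenvalues $(\lambda_j)$. A *$C$-Wiener process* for a filtration $(\mathcal F_t)$ is a continuous adapted process $V$ with $V_0=0$ such that, for $s<t$, the increment $V_t-V_s$ has law $\mathcal N(0,(t-s)C)$ and is independent of $\mathcal F_s$. Equivalently, $V=\sqrt C\,W$ for a cylindrical Wiener process $W$.

The forward SDE on $[0,T]$ is

$$dX_t=-\tfrac12X_t\,dt+dV_t,\qquad X_0\sim\mu_0. \tag{1}$$

Its solution is

$$X_t=e^{-t/2}X_0+N_t,\qquad N_t=\int_0^te^{-(t-a)/2}\,dV_a. \tag{2}$$

The main proof uses two textbook facts.

**Wiener integrals** [12]. For deterministic scalar functions $f\in L^2(0,T)$, the integrals $\int f\,dV$ are centered and jointly Gaussian, with

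$$\operatorname{Cov}\Big(\int f\,dV,\int g\,dV\Big)=\Big(\int fg\Big)C. \tag{3}$$

In particular, uncorrelated families of them are independent.

**Lévy's characterization** [13, Theorem 3.3.16]. Let $m$ be a continuous real $(\mathcal F_u)$-martingale with $m_0=0$ and quadratic variation $\sigma^2u$. Then, for $u<v$, the increment $m_v-m_u$ has law $\mathcal N(0,\sigma^2(v-u))$ and is independent of $\mathcal F_u$.

## 3 The conditional score in terms of the noise

The observation is $Y=AX_0+B$. Here $A:H\to\mathbb R^n$ is bounded and linear, $B\sim\mathcal N(0,C_B)$ with $C_B$ possibly singular, and $X_0,B,V$ are independent. Fix $y$, and write $\mathbb P_y$ and $\mathbb E_y$ for probability and expectation given $Y=y$. Under $\mathbb P_y$, the variable $X_0$ follows the posterior, and $V$ is still a $C$-Wiener process independent of $X_0$. The main proof uses nothing else about the observation.

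The conditional score is defined in [3] as

$$S(t,x,y)=-(1-e^{-t})^{-1}\big(x-e^{-t/2}\,\mathbb E[X_0\mid X_t=x,\,Y=y]\big).$$

By (2), this agrees with the following definition, which makes sense even if $X_0$ has no mean.

**Definition 1.** Let $\xi_t=N_t/(1-e^{-t})$ for $t>0$. The conditional score is given by

$$S(t,X_t,y)=-\mathbb E_y[\xi_t\mid X_t]. \tag{4}$$

By Jensen's inequality and (3),

$$\mathbb E_y\|S(t,X_t,y)\|^2\le\mathbb E_y\|\xi_t\|^2=\frac{\operatorname{Tr}C}{1-e^{-t}}. \tag{5}$$

The *square root* of the right-hand side is integrable on $(0,T)$. Hence the time integrals of $\xi_t$ and of $S(t,X_t,y)$ converge absolutely down to $t=0$, almost surely and in $L^2$.

A *version* of the score is a Borel function of $(t,x)$ that satisfies (4) for almost every $t$. One obtains a version by conditioning on the pair $(t,X_t)$, with $t$ uniform on $(0,T)$.

The reverse SDE is

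$$dZ_u=\tfrac12Z_u\,du+S(T-u,Z_u,y)\,du+d\bar V_u,\qquad Z_0\sim X_T\mid Y=y. \tag{6}$$

As in the proof in [3], the driving noise is constructed together with the solution. Thus a *solution* is a continuous adapted process $Z$, with a $C$-Wiener process $\bar V$ for the same filtration, that satisfies (6) in integral form on $[0,T]$.

## 4 A Gaussian identity for the forward SDE

Define

$$\mathcal G_t=\sigma\big(X_t,\ V_a-V_t:\ t\le a\le T\big).$$

By (1), $\mathcal G_t=\sigma(X_a:t\le a\le T)$, so $\mathcal G_t$ grows as $t$ decreases. We add the null sets to each $\mathcal G_t$.

**Lemma 1.** *For $0\le s<t\le T$, the variable*

$$\Delta=V_t-V_s-\int_s^t\xi_r\,dr$$

*is centered and independent of $\mathcal G_t$ under $\mathbb P_y$.*

*Proof.* For $0<r\le t$, formula (3) gives

$$\operatorname{Cov}(\xi_r,N_t)=\frac{\int_0^re^{-(r-a)/2}e^{-(t-a)/2}\,da}{1-e^{-r}}\;C=e^{-(t-r)/2}\,C.$$

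It also gives $\operatorname{Cov}(V_t-V_s,N_t)=\big(\int_s^te^{-(t-r)/2}dr\big)C$. Hence $\operatorname{Cov}(\Delta,N_t)=0$.

Thus $\Delta$, $N_t$ and $(V_a-V_t)_{a\ge t}$ are centered, jointly Gaussian and mutually uncorrelated. Since $X_0$ is independent of $V$, the four objects $\Delta$, $N_t$, $(V_a-V_t)_{a\ge t}$ and $X_0$ are independent. By (2), the generators of $\mathcal G_t$ are functions of the last three. ∎

## 5 The reverse SDE for an arbitrary prior measure

We can now prove the sampling theorem.

**Theorem 1.** *For every prior, every $y$ and every version of the score, the process $Z_u=X_{T-u}$ is, under $\mathbb P_y$, a solution of (6) on $[0,T]$. It satisfies*

$$Z_T\sim X_0\mid Y=y.$$

*In particular, whenever the solution of (6) is unique in law, every solution ends at the posterior.*

*Proof.* Write $S_r=S(r,X_r,y)$ and set

$$\bar V_u=V_{T-u}-V_T-\int_{T-u}^TS_r\,dr.$$

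This process is adapted to $\mathcal F_u=\mathcal G_{T-u}$, and by (5) it is continuous and integrable. Integrating (1) over $[T-u,T]$ gives

$$Z_u=Z_0+\int_0^u\Big(\tfrac12Z_a+S(T-a,Z_a,y)\Big)da+\bar V_u.$$

It remains to show that $\bar V$ is a $C$-Wiener process.

The increments of $V$ after time $r$ are independent of $(\xi_r,X_r)$. Therefore (4) gives $S_r=-\mathbb E_y[\xi_r\mid\mathcal G_r]$ for almost every $r$. For $s<t$, Fubini's theorem, the tower property and Lemma 1 yield

$$\mathbb E_y\big[\bar V_{T-s}-\bar V_{T-t}\mid\mathcal G_t\big]=\mathbb E_y\Big[V_s-V_t+\int_s^t\xi_r\,dr\ \Big|\ \mathcal G_t\Big]=0.$$

So $\bar V$ is a martingale.

Fix $h\in H$. The process $\langle h,\bar V_u\rangle$ differs from $\langle h,V_{T-u}-V_T\rangle$ by a continuous process of finite variation, so its quadratic variation is $\langle Ch,h\rangle u$. By Lévy's characterization,

$$\mathbb E_y\big[e^{i\langle h,\bar V_v-\bar V_u\rangle}\mid\mathcal F_u\big]=e^{-(v-u)\langle Ch,h\rangle/2},\qquad u<v.$$

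Since $h$ is arbitrary, $\bar V$ is a $C$-Wiener process. Finally, $Z_0=X_T$ and $Z_T=X_0$ have the stated laws under $\mathbb P_y$. ∎

Theorem 1 contains [3, Proposition 2], which is stated for "the solution" of (6) under the additional assumption

$$\sup_{0<t\le T}\mathbb E_y\|S(t,X_t,y)\|^2<\infty. \tag{7}$$

The remaining results are complements, and none of them is used above.

The proof in [3] invokes uniqueness in its last line without establishing it. We prove it under either of two conditions.

**(G)** The prior is proportional to $e^{-\Phi}\mathcal N(0,C_\mu)$, where $\Phi$ is bounded and Borel, and $C_\mu v_j=\mu_jv_j$ with $\mu_j>0$. The matrix $AC_\mu A^*+C_B$ is invertible, which can be arranged by discarding redundant measurements.

**(P)** Under $\mathbb P_y$, the coordinates $\langle X_0,v_j\rangle$ are independent, with densities $f_j\propto\psi_j\phi_j$. Each $\psi_j$ is $L$-Lipschitz with values in $[1/K,K]$. Each $\phi_j$ is the density of $\mathcal N(m_j,\sigma_j^2)$, where $\sum_j(m_j^2+\sigma_j^2)<\infty$ and $\sup_j\lambda_j/\sigma_j^2<\infty$.

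Condition (G) covers every prior considered in [3] for which $C_\mu$ commutes with $C$. It includes the Gaussian setting of [3, Section 4], with or without observation noise. Condition (P) covers the setting of [3, Proposition 3], whether the reference Gaussian there is taken to be the prior or the posterior one.

**Proposition 1.** *Under (G) or (P), the score has a version for which the solution of (6) is unique in law. For this version, every solution satisfies $Z_T\sim X_0\mid Y=y$.*

*Proof.* Girsanov's theorem reduces (G) to an affine equation, and (P) splits into scalar equations. See Appendix A.1. ∎

The bound (7) is no longer needed for sampling, but [3, Proposition 3] also has a short proof.

**Proposition 2.** *Under (P), the supremum in (7) is at most*

$$2K^2e^T\sum_j\lambda_j^2\big(L^2+\sigma_j^{-2}\big)<\infty.$$

*Proof.* We integrate by parts in each mode. See Appendix A.2. ∎

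Finally, [3, Proposition 4] says that the score can be learned by denoising, as in finite dimensions [14, 15]. This is the usual projection property of conditional expectation.

**Proposition 3.** *For $t>0$ and any measurable $s_\theta$,*

$$\mathbb E\|\xi_t+s_\theta(t,X_t,Y)\|^2=\mathbb E\|S(t,X_t,Y)-s_\theta(t,X_t,Y)\|^2+c_t,$$

*where $c_t$ is finite and independent of $\theta$. The two losses therefore have the same minimizers.*

*Proof.* By (4), $S(t,X_t,Y)$ is the orthogonal projection of $-\xi_t$ onto the square-integrable $H$-valued functions of $(X_t,Y)$. Pythagoras' theorem gives the identity, with $c_t=\mathbb E\|\xi_t+S(t,X_t,Y)\|^2$. If $s_\theta(t,X_t,Y)$ is not square-integrable, both sides are infinite. ∎

**Remark 1.** The minimizers also agree after averaging over $t\in(0,T)$. Since $c_t$ need not be integrable at $0$, it should be subtracted from the denoising loss before averaging.

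## 6 Examples without uniqueness

Proposition 1 chooses a version of the score, and its condition (G) asks for commuting covariances. We show that neither can simply be omitted. In both examples $A=0$, so that the posterior equals the prior, and $(Z,\bar V)$ is the solution from Theorem 1.

**A badly chosen version.** Let $H$ be infinite-dimensional and $\mu_0=\mathcal N(0,C)$, so that $-x$ is a version of the score. Take $w\notin\sqrt C(H)$, and choose $h_k$ with $\langle h_k,w\rangle=1$ and $\|\sqrt Ch_k\|\le2^{-k}$. The subspace $F=\{x:\langle h_k,x\rangle\to0\}$ has full $\mathcal N(0,C)$-measure and does not contain $w$. Hence $-x+w\mathbf 1_{\{x\notin F\}}$ is another version. For this version, $Z_u+2(1-e^{-u/2})w$ also solves (6), and its terminal law is not the posterior.

**Noncommuting covariances.** Here it can happen that no version gives uniqueness.

**Proposition 4.** *On $H=L^2(-\pi,\pi)$ there are a covariance $C$ and a nondegenerate centered Gaussian prior, satisfying (7), with the following property. For every version of the score and every $w\in H$, equation (6) has a solution $Z'$, driven by $\bar V$, with $Z'_0=Z_0$ and $Z'_T=X_0+w$.*

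*Proof.* We add to $Z$ a deterministic path built on the gaps of a Cantor set. See Appendix B. ∎

This prior meets the hypotheses of [3, Proposition 2]. At that level of generality, the proposition must therefore be read as in Theorem 1: it concerns the time-reversed solution, and it concerns every solution when uniqueness holds.

## 7 Conclusions

Posterior sampling by a conditional SDM rests on the identity $\operatorname{Cov}(\xi_r,N_t)=e^{-(t-r)/2}C$, which involves neither the prior, the observation nor the dimension. The singularity of the score at small times causes no difficulty, because its norm is integrable in time. Uniqueness is a separate question, and its answer depends on how the diffusion covariance relates to the prior.

## Appendix A. Proofs of Section 5

### A.1 Proof of Proposition 1

Solutions are continuous, so it suffices to prove uniqueness in law on $[0,T-\varepsilon]$ for each $\varepsilon>0$.

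**Condition (G) with $\Phi=0$.** Given only $X_t=x$, the law of $X_0$ is $\mathcal N(M_tx,\Gamma_t)$, where

$$M_tv_j=\frac{e^{t/2}\mu_j}{\mu_j+(e^t-1)\lambda_j}\,v_j,\qquad\Gamma_tv_j=\frac{(e^t-1)\lambda_j\mu_j}{\mu_j+(e^t-1)\lambda_j}\,v_j.$$

Conditioning further on $Y$ gives

$$\mathbb E[X_0\mid X_t=x,Y=y]=M_tx+\Gamma_tA^*(A\Gamma_tA^*+C_B)^{-1}(y-AM_tx).$$

The matrix is invertible because $\Gamma_t$ is injective and $\ker A^*\cap\ker C_B=\{0\}$. For $t\in[\varepsilon,T]$ we have $\|M_t\|\le e^{T/2}$ and $\Gamma_\varepsilon\le\Gamma_t\le C_\mu$. The resulting version $S_G$ is therefore affine in $x$, with coefficients bounded on $[\varepsilon,T]$. By Picard iteration and Gronwall's lemma, every solution is the same measurable function of its initial value and its noise.

**Condition (G) with $\Phi$ bounded.** Let $\mathbb Q_y$ be the conditional measure for $\Phi=0$, so that $d\mathbb P_y\propto e^{-\Phi(X_0)}d\mathbb Q_y$. Under $\mathbb Q_y$, the Gaussian regression residual $\eta=\xi_t+S_G(t,X_t,y)$ is centered and independent of $X_t$, with covariance at most $C/(1-e^{-t})$. Put $\kappa=e^{\sup\Phi-\inf\Phi}$. For $h\in H$, Bayes' formula gives, almost surely,

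$$|\langle h,(S-S_G)(t,X_t,y)\rangle|=\big|\mathbb E_y[\langle h,\eta\rangle\mid X_t]\big|\le\kappa\,\mathbb E_{\mathbb Q_y}|\langle h,\eta\rangle|\le\frac{\kappa\|\sqrt Ch\|}{\sqrt{1-e^{-t}}}. \tag{8}$$

Let $h$ range over a countable dense set, and replace $S$ by $S_G$ at the points $(t,x)$ where one of these bounds fails. This gives a version $S=S_G+\sqrt C\,b$, with $b$ Borel and $\|b(t,x)\|\le\kappa(1-e^{-t})^{-1/2}$.

Take any solution, on a space with probability $P$. Write $\bar V=\sqrt C\,\bar W$ and $b_u=b(T-u,Z_u)$. The process $b_u$ is predictable and bounded on $[0,T-\varepsilon]$. For such a process, Girsanov's theorem [12, Theorem 10.14] states that $\widetilde W=\bar W+\int_0^\cdot b_u\,du$ is a cylindrical Wiener process under an equivalent measure $\widetilde P$. This measure agrees with $P$ on $\mathcal F_0$, and

$$\frac{dP}{d\widetilde P}=\exp\Big(\int_0^{T-\varepsilon}\langle b_u,d\widetilde W_u\rangle-\frac12\int_0^{T-\varepsilon}\|b_u\|^2du\Big).$$

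Under $\widetilde P$, the process $Z$ solves the affine equation driven by $\sqrt C\,\widetilde W$, so the law of $(Z,\widetilde W)$ is determined. The density above is a functional of this pair. Hence the law of $Z$ under $P$ is determined too.

**Condition (P).** Write $x^{(j)}=\langle x,v_j\rangle$, and let $\varphi_{j,t}$ be the density of $\mathcal N(0,(1-e^{-t})\lambda_j)$. By (4) and the independence of the modes, the $j$th coordinate of the score is

$$S^{(j)}(t,x^{(j)})=\lambda_j\frac{p_{j,t}'(x^{(j)})}{p_{j,t}(x^{(j)})},\qquad p_{j,t}(a)=\int f_j(z)\,\varphi_{j,t}(a-e^{-t/2}z)\,dz. \tag{9}$$

This function is smooth in $(t,x^{(j)})$ for $t>0$. By (8) in dimension one, it lies within $K^2\sqrt{\lambda_j/(1-e^{-t})}$ of the Gaussian score

$$-\frac{\lambda_j(x^{(j)}-e^{-t/2}m_j)}{e^{-t}\sigma_j^2+(1-e^{-t})\lambda_j}.$$

The coordinates (9) are thus square-summable for every $x\in H$, and they define a version. For this version, each coordinate of a solution obeys a scalar equation with locally Lipschitz drift on $[0,T-\varepsilon]$. It is therefore determined by its initial value and its noise. ∎

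### A.2 Proof of Proposition 2

We use the classical argument that adding noise decreases Fisher information [16]. Integration by parts in (9) gives

$$S^{(j)}(t,X_t^{(j)})=\lambda_je^{t/2}\,\mathbb E_y\big[(f_j'/f_j)(X_0^{(j)})\mid X_t^{(j)}\big].$$

We have $f_j\le K^2\phi_j$, and $|f_j'/f_j|(z)\le KL+|z-m_j|/\sigma_j^2$ almost everywhere. By Jensen's inequality,

$$\mathbb E_y\big|S^{(j)}(t,X_t^{(j)})\big|^2\le2K^2e^T\lambda_j^2\big(L^2+\sigma_j^{-2}\big).$$

The sum over $j$ is finite, because $\sum_j\lambda_j<\infty$ and $\lambda_j/\sigma_j^2$ is bounded. ∎

## Appendix B. Proofs of Section 6

### B.1 Proof of Proposition 4

**The covariances.** We need two covariances whose ranges meet only at $0$, a phenomenon that goes back to von Neumann (see [17]). Let $C$ have eigenvalue $e^{-k}$ on the trigonometric functions of frequency $k\ge0$. Its range consists of real-analytic functions. Let $J$ be multiplication by the sign function, and put $D=JCJ$.

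If $Cf+Dg=0$, the analytic functions $Cf$ and $CJg$ are equal on $(-\pi,0)$ and opposite on $(0,\pi)$. Both must vanish, so $f=g=0$. Taking orthogonal complements, we find that

$$\{(Cc,Dc):c\in H\}\ \text{ is dense in }H\times H. \tag{10}$$

Let $X_0=G+G'$, with independent $G\sim\mathcal N(0,C)$ and $G'\sim\mathcal N(0,D)$. Then $X_t$ has covariance $\Sigma_t=C+e^{-t}D$, and $\operatorname{Cov}(\xi_t,X_t)=C$. Since $A=0$, we omit $y$ from the notation.

**The uniform bound.** The variable $G_t=e^{-t/2}G+N_t$ has law $\mathcal N(0,C)$, and $\operatorname{Cov}(G_t,X_t)=C$. So $\xi_t-G_t$ is centered and independent of $X_t$, which gives $S(t,X_t)=-\mathbb E[G_t\mid X_t]$. Hence $\mathbb E\|S(t,X_t)\|^2\le\operatorname{Tr}C$, and (7) holds.

**Shifts of the score.** Fix any version, a time $t$ at which (4) holds, and $c\in H$. Tilt the probability by a density proportional to $e^{\langle c,X_t\rangle}$. Under the tilted measure, the Gaussian pair $(X_t,\xi_t)$ has the law that $(X_t+\Sigma_tc,\ \xi_t+Cc)$ had originally. The density is a positive function of $X_t$, so conditional expectations given $X_t$ are unchanged. Therefore

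$$S(t,X_t+\Sigma_tc)=S(t,X_t)-Cc\quad\text{almost surely.} \tag{11}$$

**A deterministic path.** Let $I=[1,e^T]$. By (10), the maps $\ell_c(\tau)=Dc+\tau Cc$ are uniformly dense among the affine maps $I\to H$. We construct a Lipschitz map $g:I\to H$, with $g(1)=w$ and $g(e^T)=0$, that equals some $\ell_c$ on each gap of the middle-thirds Cantor set of $I$.

Let $g_0$ be affine with these endpoint values. At step $k\ge1$, the map $g_{k-1}$ is affine on each of the $2^{k-1}$ remaining intervals. On each of them, keep the endpoint values, use some $\ell_c$ on the middle third, and interpolate linearly on the outer thirds. Elsewhere leave $g_{k-1}$ unchanged, and call the result $g_k$. By density, the choices can be made so that $g_k-g_{k-1}$ has Lipschitz constant at most $2^{-k}$. Then $g=\lim_kg_k$ has the required properties.

Put $\delta(t)=e^{-t/2}g(e^t)$. This path is Lipschitz, with $\delta(0)=w$ and $\delta(T)=0$. When $e^t$ lies in a gap on which $g=\ell_c$,

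$$\delta(t)=\Sigma_t(e^{t/2}c),\qquad\delta'(t)+\tfrac12\delta(t)=C(e^{t/2}c).$$

**The second solution.** The Cantor set is Lebesgue-null. By (11) and Fubini's theorem, almost surely and for almost every $t$,

$$\tfrac12\big(X_t+\delta(t)\big)+S\big(t,X_t+\delta(t)\big)=\tfrac12X_t+S(t,X_t)-\delta'(t).$$

Integrate over $[T-u,T]$ and apply Theorem 1. It follows that $Z'_u=Z_u+\delta(T-u)$ solves (6) with the same noise $\bar V$. It starts at $Z_0$ and ends at $X_0+w$. ∎
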